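# From Fixed $n$ to Root $n$: Multilinear Change-Point Tests in High Dimension under Arbitrary I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study location changes in high-dimensional data whose noise is i.i.d. over time and otherwise arbitrary. The main result is a transfer theorem. If a multilinear statistic of fixed degree reveals a shift $\delta_0$ from a bounded number of observations, then an explicit test detects a shift of order $\delta_0/\sqrt n$ between two segments of length of order $n$. The test is valid in finite samples. Its guarantee is dimension free and needs no moments, symmetry or mixing. In particular, such a change $\delta$ is detected once $n$ exceeds a constant and $n\|\delta\|^2$ exceeds a constant times the median absolute inner product of two noise differences. Higher degrees give $L_r$-norm tests. They also give tests that detect changes off the loading space at the idiosyncratic rate, under a bounded number of factors of arbitrary strength and tails. At a logarithmic cost we obtain simultaneous confidence intervals and localization rates for multiple change points. An example shows that the transfer can fail for statistics that are not multilinear.

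*Keywords:* Change Points, Factor Models, Heavy Tails, Randomization Test, Spatial Sign

## 1 Introduction

Many high-dimensional location tests are averages of multilinear forms. The inner product underlies the two-sample test of Chen and Qin (2010) and the change-point test of Wang et al. (2022), which detect a shift $\delta$ when $n\|\delta\|^2$ is large relative to the Frobenius norm of the noise covariance. Forms of higher degree underlie the $L_r$-norm tests of Zhang et al. (2022). These results assume several moments and weak dependence between coordinates.

Building on Chakraborty and Chaudhuri (2017), Jiang, Wang and Shao (2022) made the inner-product test more robust with spatial signs and self-normalization. They first let the dimension $p$ grow with $n$ fixed, and then let $n$ grow. For randomly scaled $\rho$-mixing noise $\xi/R$ with $\mathbb E(R^4+R^{-4})<\infty$, they found that the detectable shift shrinks like $n^{-1/2}$. In that model their fixed-$n$ null limit is not pivotal. They give no theory for their segmentation algorithm, and they pose a robust version of the $L_r$-norm tests as a problem.

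Later power guarantees also restrict the noise.

- The main results of Li et al. (2023) assume independent coordinates with bounded moments, and Tang et al. (2026) place tail conditions on the uncontaminated observations.
- Feng (2026) and Song et al. (2026) work with elliptical laws.
- Yu and Chen (2022) need no moments, but aim at sparse changes. Ray Choudhury and Xie (2026) need none either, but their fixed-$n$ theory assumes mixing across coordinates.
- The exact run-count test of Ghoshal et al. (2026) is rate optimal for fixed $n$ under sub-Gaussian noise, yet needs changes of order $n^{-1/4}$ in smooth parametric families.

We ask whether the passage from fixed $n$ to the rate $n^{-1/2}$ needs any condition on the law of the noise. There are two obvious obstacles. Without moments, averaging observations need not reduce the noise. And a form of degree $r$ may respond to a shift $h\delta_0$ only at order $h^r$, so that repeating a fixed-$n$ test reaches only $h\asymp n^{-1/(2r)}$. We show that, for multilinear statistics, no condition is needed.

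The paper makes three contributions. First, Theorem 3.2 transfers any multilinear form from a fixed sample size to all sample sizes, for every i.i.d. noise and every $p$. To our knowledge this is new even for the inner product.

Second, the theorem reduces a power calculation to a question about boundedly many observations. This yields a dense detection rate governed by a median, and the $L_r$ rates whenever a fixed fraction of the noise law has a covariance. It also yields factor-adjusted rates without an eigenvalue gap or a relation between $n$ and $p$.

Third, we give a seeded segmentation procedure with finite-sample guarantees for the number and locations of changes.

The construction applies the spatial sign to small blocks of values of the form, instead of to the observations. This creates a bias that could offset the signal. The main step is to bound that bias by statistics of the same kind and of lower degree, which are then included in the test.

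Section 2 defines the test, Section 3 studies its size and power, Section 4 treats multiple changes, and Section 5 lists limitations. Proofs are in the supplement. We write $[r]=\{1,\dots,r\}$, and $\operatorname{ave}$ denotes a uniform average. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_r$ is the entrywise $L_r$ norm. For a finite array $u$, $\bar u$ is the mean of its entries and $|u|$ is their root mean square. The array of ones is $\mathbf 1$.

## 2 Test Statistics

We observe $Y_i=\mu_i+X_i\in\mathbb R^p$ for $i\in[n]$, and test
$$H_0:\mu_1=\dots=\mu_n\quad\text{against}\quad H_1:\mu_i=\mu_1+\delta\,1\{i>k^*\},$$
where $\delta\ne0$ and $k^*\in[n-1]$ are unknown. Put $\ell=k^*\wedge(n-k^*)$.

Fix an $r$-linear form $B$ on $\mathbb R^p$, not necessarily symmetric. Our examples are
$$L_r(x_1,\dots,x_r)=\sum_{k=1}^p x_{1,k}\cdots x_{r,k},\qquad G_k(x_1,\dots,x_k,y_1,\dots,y_k)=\det(x_i'y_j)_{i,j\le k}.$$
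Thus $L_2=G_1$ is the inner product.

**Tiles.** Let $Z=(Z_1,\dots,Z_N)$ with $N\ge 2r^2$, and let $A\subset[r]$ have $s\ge1$ elements. A *face* for $A$ is a tuple $\mathbf j=(j_l)_{l\notin A}$ of distinct indices in $[N]$. A *frame* is an array $I=(i_{l,a})_{l\in A,\,a\in[2s]}$ of distinct indices not in $\mathbf j$. The *tile* $u_{I,\mathbf j}$ is the array indexed by $(a_l)\in[2s]^A$ with entries $B(x_1,\dots,x_r)$, where
$$x_l=Z_{i_{l,a_l}}\ \ (l\in A),\qquad x_l=Z_{j_l}\ \ (l\notin A).$$
Let $\psi(u)=\bar u/|u|$, with $\psi(0)=0$. This is the component along $\mathbf 1$ of the spatial sign of $u$. Define
$$U_A(\mathbf j)=\operatorname*{ave}_I\psi(u_{I,\mathbf j}),\qquad M(Z)=\sum_{\emptyset\ne A\subset[r]}\operatorname*{ave}_{\mathbf j}|U_A(\mathbf j)|^{r/|A|}.$$
For the inner product, $M$ has two parts. One averages self-normalized $4\times4$ off-diagonal blocks of the Gram matrix. The other is a mean square of self-normalized row averages.

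**Calibration.** With $\epsilon Z=(\epsilon_iZ_i)_i$, the sign-flip p-value is
$$\pi(Z)=2^{-N}\#\{\epsilon\in\{\pm1\}^N:M(\epsilon Z)\ge M(Z)\}.$$
See Wang and Xu (2022) for this classical device in high-dimensional mean testing. For each $k\in\{1,2,4,\dots\}$ with $k\le N/(2r^2)$, form $k$ consecutive groups of size $\lfloor N/k\rfloor$ and compute their p-values $\pi_{k,1},\dots,\pi_{k,k}$. Let $\pi_k$ be Fisher's combination, the upper tail probability of $\chi^2_{2k}$ at $-2\sum_g\log\pi_{k,g}$. Put
$$\Pi(Z)=1\wedge\min_k 2k\,\pi_k,$$
and $\Pi=1$ if $N<2r^2$.

**The change-point test.** As in Liu et al. (2021), we pair the two ends of the sample. For $N\le n/2$, let $\Pi^{[N]}$ be $\Pi$ computed from $Z_i=Y_{n+1-i}-Y_i$, $i\in[N]$. We reject $H_0$ at level $\alpha\in(0,1)$ when
$$\Pi_n^*:=\min_{1\le j\le\log_2n}2j(j+1)\Big(\Pi^{[2^{j-1}]}\wedge\Pi^{[\lfloor n/2^j\rfloor]}\Big)\le\alpha .$$
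The only inputs are $B$ and $\alpha$.

**Remark 2.1.** In a group of size $N$, one may compute each $U_A(\mathbf j)$ from $N^{|A|}$ random frames, as for incomplete U-statistics (Blom, 1976). One may also compute $\pi$ from $N$ random sign vectors, with the usual plus-one correction. All our size and power guarantees remain true (Section S.1.2). For the inner product, $\Pi_n^*$ then costs $O(n^2p+n^3)$ operations.

## 3 Theoretical Properties

### 3.1 Assumptions

**Assumption 3.1.** $X_1,\dots,X_n$ are i.i.d. with an arbitrary law $P$ on $\mathbb R^p$.

This is assumed throughout. Variables $D_i$ and $D_{l,a}$ denote independent copies of $X_1-X_2$. Consider the array
$$w(\delta)=\big(B(D_{1,a_1}+\delta,\dots,D_{r,a_r}+\delta)\big)_{a\in[2r]^r},$$
which uses only $2r^2$ observations from each side of a change.

**Definition 3.1.** Fix $q\in(0,1]$. A shift $\delta_0$ is *$q$-visible* if $\mathbb P(|w(\delta_0)|>2|w(0)|)\ge q$. The *strength* of a shift $\delta$ is
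$$\rho(\delta)=\sup\{h^2\wedge1:\ h>0,\ \delta/h\text{ is }q\text{-visible}\},\qquad\sup\emptyset=0 .$$

The strength depends on $B$, $P$ and $q$, but not on $n$. The test does not use $q$, so the results below hold for all $q$ at once.

### 3.2 Null Behavior

**Theorem 3.1.** Under $H_0$, $\mathbb P(\Pi^*_n\le\alpha)\le\alpha$ for all $n$, $p$, $P$ and $B$.

### 3.3 Power Analysis

Let $b_\ell=\log\log\{16\min(\ell,n/\ell)\}$. It is bounded when $\ell$ is bounded or proportional to $n$.

**Theorem 3.2 (Transfer).** There is a constant $C$, depending only on $r$ and $q$, such that the following hold for all $p$, $P$ and $r$-linear $B$.

(i) Let $Z_i=\delta+D_i$ for $i\in[N]$, and let $x\ge1$. If $N\rho(\delta)\ge Cx$, then $\mathbb P(\Pi(Z)>e^{-x})\le e^{-x}$.

(ii) Under $H_1$, $\mathbb P(\Pi_n^*\le\alpha)\ge1-\alpha$ whenever
$$\ell\,\rho(\delta)\ge C\{b_\ell+\log(1/\alpha)\}.\tag{1}$$

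To combine $d$ forms, replace $\Pi$ by $d$ times the smallest of their values of $\Pi$. Theorems 3.1, 3.2 and 4.1 then hold with the largest of the $d$ strengths, and $C$ depends also on $d$. This follows from part (i) with $x+\log d$ in place of $x$.

The next result bounds the strength using a single value of the form.

**Theorem 3.3.** Let $\eta\in(0,1]$ and $q=2^{-r}\eta^{(2r)^r}$.

(i) Suppose that, for some $t\ge0$,
$$\mathbb P\big(|B(D_1+\delta_0,\dots,D_r+\delta_0)|>2t\big)-\mathbb P\big(|B(D_1,\dots,D_r)|>t\big)\ge\eta .$$
Then $\rho(h\delta_0)\ge h^2\wedge1$ for every $h>0$.

(ii) If $\sigma>0$ and $\mathbb P(|B(D_1,\dots,D_r)|\le\sigma)\ge\eta$, then for every $\delta$,
$$\rho(\delta)\ge1\wedge\big\{|B(\delta,\dots,\delta)|/(2\sigma)\big\}^{2/r}.$$

Part (i) starts from a test with $2r$ observations that may use full knowledge of $P$ to choose $t$. Together with Theorem 3.2, it gives a distribution-free test at the root-$n$ scale. Part (ii) gives explicit rates.

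**Corollary 3.1.** The conclusion of Theorem 3.2(ii) holds with $\rho(\delta)$ replaced by $1\wedge\nu(\delta)$ in (1), in each of the following cases.

(a) $B=L_2$, $P$ is arbitrary, and $\nu(\delta)=\|\delta\|^2/\sigma$, where $\sigma>0$ is at least a median of $|D_1'D_2|$. The constant is absolute.

(b) $B=L_r$ with $r$ even, and $P\ge\beta Q$ for some $\beta>0$ and some law $Q$ with covariance $\Sigma\neq0$. Here $\nu(\delta)=\|\delta\|_r^2/\|\Sigma\|_r$ and $C=C(r,\beta)$.

(c) $B=L_r$ with $r$ even, and $X=\xi/R$, where $\xi$ is centered with covariance $\Sigma\ne0$ and $R>0$ is independent of $\xi$ with median $m_R$. Here $\nu(\delta)=m_R^2\|\delta\|_r^2/\|\Sigma\|_r$ and $C=C(r)$.

(d) $B=L_2$, and in some unknown orthonormal basis the coordinates $\xi_k$ of $X$ are independent, with $\mathbb P(|\xi_k|>x)\le x^{-a}$ for $x\geq1$ and some $a\in(0,2)$. Here $\nu(\delta)=\|\delta\|^2/\{p\log(ep)\}^{1/a}$ and $C=C(a)$.

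Case (b) gives the rate of Zhang et al. (2022, Theorem 2.3) without their moment and cumulant conditions, and leaves a fraction $1-\beta$ of the noise law unrestricted. Combining several values of $r$ gives a robust adaptive test of the kind that Jiang et al. (2022) asked for. Case (c) contains their model and removes both the mixing condition and all moment conditions on $R$.

The median scale can be much smaller than any trimmed covariance. For independent standard Cauchy coordinates, (d) gives the scale $p\log(ep)$, whereas every $Q\le2P$ with a covariance has $\|\Sigma\|_F\ge cp^{3/2}$.

### 3.4 Analysis Under Factor Dependence

A strong common factor inflates the inner products, and hence the scale in (a). Determinants remove this effect. The choice of $G_k$ is suggested by the vanishing off-diagonal minors of factor analysis (Drton et al., 2007), applied here to the Gram matrix.

**Assumption 3.2.** There are a subspace $V$ of dimension at most $K$, a number $\beta>0$ and a law $Q$ with $P\ge\beta Q$, such that under $Q$ the projection $X^\perp$ of $X$ onto $V^\perp$ has a covariance $\Sigma\ne0$.

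The component in $V$ may have any size and tails, and may depend on $X^\perp$. The statistician knows only $K$.

**Theorem 3.4.** Under Assumption 3.2 there are $q=q(K,\beta)>0$ and $c=c(K)>0$ such that, for every $\delta$, at least one of $G_1,\dots,G_{K+1}$ has
$$\rho(\delta)\ge1\wedge\big(c\|\delta^\perp\|^2/\|\Sigma\|_F\big).$$
Hence the level-$\alpha$ test combining these forms has power at least $1-\alpha$ when
$$\ell\,\big(1\wedge\|\delta^\perp\|^2/\|\Sigma\|_F\big)\ge C(K,\beta)\{b_\ell+\log(1/\alpha)\}.$$

This is the rate that Corollary 3.1(b) would give if $V$ were known and projected out.

### 3.5 Lower Bounds

Let $S(x)=x/\|x\|$ and $S(0)=0$. Let $D^{(s)}(k;l,m)$ be the sum of $S(Y_i-Y_j)'S(Y_{i'}-Y_{j'})$ over $i\ne i'$ in $[l,k]$ and $j\ne j'$ in $[k+1,m]$. The statistic of Jiang et al. (2022) is
$$T_n^{(s)}(Y)=\max_{4\le k\le n-4}\frac{n\,D^{(s)}(k;1,n)^2}{\sum_{t=2}^{k-2}D^{(s)}(t;1,k)^2+\sum_{t=k+2}^{n-2}D^{(s)}(t;k+1,n)^2}.$$
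The *risk* of a test is its size plus its largest type II error over the stated alternatives.

**Theorem 3.5.**

(i) In Corollary 3.1(c), let $\xi$ be Gaussian and $\mathbb ER^2<\infty$. Every test has risk at least $1/2$ against the shifts with $\ell\|\delta\|^2=\|\Sigma\|_F/(2\mathbb ER^2)$, even if $P$ and $k^*$ are known.

(ii) Let $X=g+p\zeta e_1$, where $g\sim N(0,I_p)$ and $\zeta\sim\mathrm{Bernoulli}(\varepsilon)$ are independent and $\varepsilon\in(0,1)$ is fixed. If $\|\delta\|^2=o(p)$, then for every $\eta>0$,
$$\lim_{n\to\infty}\limsup_{p\to\infty}\mathbb P\big(|T_n^{(s)}(Y)-T_n^{(s)}(X)|>\eta\big)=0 .$$

(iii) Let the coordinates of $X$ be i.i.d. with density proportional to $(1-x^2)^m$ on $[-1,1]$, where $m\ge2$. For fixed $n$ and $h\in(0,1)$, every test against $\{he_j:j\in[p]\}$ has risk at least $1-C_m\ell h^{m+1}-o(1)$ as $p\to\infty$.

When $\ell\asymp n$, part (i) shows that Corollary 3.1(c) with $r=2$ is rate optimal for Gaussian $\xi$, every $\Sigma$, and every fixed law of $R$ with $\mathbb ER^2<\infty$. Adding independent factors cannot make testing easier, so the rate in Theorem 3.4 is then optimal for Gaussian idiosyncratic noise.

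In part (ii), the spatial sign statistic misses all shifts with $\|\delta\|^2=o(p)$. For $\ell\asymp n$, Corollary 3.1(b) applies at $\|\delta\|^2\asymp\sqrt p/n$.

In part (iii), $\|D_1\|_\infty\le2$ while $\|D_1+7e_j\|_\infty\ge5$. So the maximum norm meets the hypothesis of Theorem 3.3(i) with $\eta=1$, apart from multilinearity. Yet no test detects these shifts at the scale $\ell^{-1/2}$ uniformly in $p$. Some restriction on the statistic is therefore necessary.

## 4 Multiple Change-point Estimation

Let the changes occur at $k_1<\dots<k_m$, with $k_0=0$ and $k_{m+1}=n$. Put
$$\ell_j=(k_j-k_{j-1})\wedge(k_{j+1}-k_j),\qquad \rho_j=\rho(\mu_{k_j+1}-\mu_{k_j}).$$
We use a deterministic grid as in Kovács et al. (2023), and give priority to short intervals as in Baranowski et al. (2019) and Pilliat et al. (2023).

**Algorithm 1.**

1. For each $N\in\{1,2,4,\dots\}$ and $a\in\{0,N,2N,\dots\}$ with $a+3N\le n$, form the window $J=\{a+1,\dots,a+3N-1\}$.
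2. Compute $\Pi$ from $Z_i=Y_{a+2N+i}-Y_{a+i}$, $i\in[N]$. Call $J$ significant if $\Pi\le\alpha(N/n)^2$.
3. Visit the significant windows in order of increasing length. Keep a window if it is disjoint from those already kept.

**Theorem 4.1.** There is $C=C(r,q)$ such that, with probability at least $1-\alpha$, both statements below hold.

(i) Every kept window contains a change point.

(ii) Every $k_j$ with $\ell_j\rho_j\ge C\log\{n/(\alpha\ell_j)\}$ lies in a kept window that contains no other change point and has length at most $C\rho_j^{-1}\log(n\rho_j/\alpha)$.

On this event, if all changes satisfy the condition in (ii), exactly $m$ windows are kept.

Theorems 3.3 and 3.4 supply lower bounds for $\rho_j$. Weak changes do not affect the guarantee for the others, except through the spacings $\ell_j$.

## 5 Conclusion

For multilinear statistics of fixed degree, detectability at a fixed sample size implies detectability at the root-$n$ scale under any i.i.d. noise. The result has three limitations.

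- The constants from the proof are large even for $r=2$, and grow rapidly with $r$, $K$ and $1/q$. They do not enter the procedure, but we have not studied its numerical power.
- Logarithmic penalties for unknown locations are needed already for univariate Gaussian noise (Verzelen et al., 2023). For isotropic Gaussian noise in high dimension they can be reduced to their square roots (Liu et al., 2021; Pilliat et al., 2023). We do not prove that refinement.
- Outliers are treated as part of the noise, so they move with the location. Adversarial contamination and serial dependence are not covered.

# Supplement

Unless stated otherwise, positive constants $c$ and $C$ depend only on $r$ and $q$. For $x,y\ge0$ write $[x:y]=1\wedge(x/y)$, with $[0:0]=0$ and $[x:0]=1$ for $x>0$.

Since $D_i$ is symmetric, we may write $D_i=\epsilon_iv_i$, where the $v_i$ are independent copies of $D_1$ and the $\epsilon_i$ are independent uniform signs. Expectation over the signs is $\mathbb E_\epsilon$. Let $Z_i=\delta+D_i$.

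Given $A$, a face $\mathbf j$, a frame $I$ and $y\in\mathbb R^A$, let $u(y)$ be the tile obtained by replacing $Z_i$ with $D_i+y_l\delta$ in row $l$ of the frame. The face is left unchanged. By multilinearity,
$$u(y)=\sum_{F\subset A}y_Fu_F,\qquad y_F=\prod_{l\in F}y_l ,\tag{S.1}$$
where $u_F$ has $\delta$ in the slots $F$ and noise in the slots $A\setminus F$. In particular $u_A=\theta_A(\mathbf j)\mathbf 1$, where the number $\theta_A(\mathbf j)$ does not depend on $I$. The norms $|u_F|$ do not depend on the signs in the frame. Define
$$\gamma_A(\mathbf j)=\operatorname*{ave}_I\big[|\theta_A(\mathbf j)|:|u_\emptyset|\big],\qquad\lambda=\max_{\emptyset\ne F\subsetneq A}\big[|u_F|:|u_\emptyset|\big]^{1/|F|},\tag{S.2}$$
with $\lambda=0$ if $|A|=1$. For a *full* frame, meaning $A=[r]$, let $\Lambda_I$ be the same maximum over all nonempty $F\subset[r]$.

We use two published inequalities.

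* **Hypercontractivity** (O'Donnell, 2014, Theorems 9.21 and 9.22). A polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $(\mathbb E|f|^b)^{1/b}\le C(d,b)\,\mathbb E|f|$ for $b\ge1$.
* **Finner's inequality** (Finner, 1992). Let $f_1,\dots,f_k\ge0$ each be a function of a subset of some independent variables. If each variable lies in exactly $m$ of these subsets, then $\mathbb E\prod_jf_j^{1/m}\le\prod_j(\mathbb Ef_j)^{1/m}$.

## S.1 Proofs of Theorems

### S.1.1 Proof of Theorem 3.1

Under $H_0$, exchanging the two observations that form $Z_i$ changes its sign. Hence $Z$ and $\epsilon Z$ have the same law. Given $Z$, the sign-flip p-values of disjoint groups of $\epsilon Z$ are independent and stochastically at least uniform. So each $\pi_k$ is a valid p-value. The union bound, with $\sum_{k=1,2,4,\dots}1/(2k)=1$ and $\sum_j1/\{j(j+1)\}=1$, shows that $\Pi$ and $\Pi_n^*$ are valid. ∎

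### S.1.2 Proof of Theorem 3.2

(i) Write $\rho=\rho(\delta)$. Choose $h>0$ such that $\delta/h$ is $q$-visible and $h^2\wedge1\ge\rho/2$. Consider one group, of size $N_0\ge2r^2$.

For each full frame, visibility and (S.1) give
$$\sum_{F\ne\emptyset}h^{-|F|}|u_F|>|u_\emptyset|$$
with probability at least $q$. This event depends only on $v$, and it implies $\Lambda_I\ge2^{-r}(h\wedge1)$. The proportion of frames for which it occurs has mean at least $q$. That proportion is therefore at least $q/2$ with probability at least $q/2$. For such $v$, Lemma S.4 gives $\mathbb E_\epsilon M\ge c\rho^{r/2}$.

Each $U_A(\mathbf j)$ is an average of functions of at most $2r^2$ signs, so it is a polynomial of degree at most $2r^2$ in the signs. Minkowski's inequality and hypercontractivity give
$$(\mathbb E_\epsilon M^2)^{1/2}\le\sum_A\operatorname*{ave}_{\mathbf j}\big(\mathbb E_\epsilon|U_A(\mathbf j)|^{2r/|A|}\big)^{1/2}\le C\,\mathbb E_\epsilon M .$$
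By the Paley–Zygmund inequality, $\mathbb P(M\ge c\rho^{r/2})\ge c_1$ for some $c_1=c_1(r,q)\in(0,1)$. Lemma S.1 and Markov's inequality give $\pi\le CN_0^{-r/2}/M$. Thus
$$\mathbb P\big(\pi\le C(N_0\rho)^{-r/2}\big)\ge c_1 .\tag{S.3}$$

Put $\tau=(4e)^{-4/c_1}$, and let $k$ be a power of two in $[8x/c_1,16x/c_1)$. If $N\rho\ge Cx$ with $C$ large, then $N_0=\lfloor N/k\rfloor\ge2r^2$ and the threshold in (S.3) is at most $\tau$. The groups are independent. By Chernoff's bound, at least $c_1k/2$ of them have p-value at most $\tau$, except with probability $e^{-c_1k/8}\le e^{-x}$. Since $\mathbb P(\chi^2_{2k}\ge2y)\le2^ke^{-y/2}$, we then have
$$\Pi\le2k\,\pi_k\le4^k\tau^{c_1k/4}=e^{-k}\le e^{-x}.$$

(ii) The grid $N=2^{j-1}$ has a point in $[\ell/2,\ell]$ with $j\le1+\log_2\ell$. The grid $N=\lfloor n/2^j\rfloor$ has one with $j\le1+\log_2(n/\ell)$. Take the point with the smaller $j$, so that $\log\{2j(j+1)\}\le Cb_\ell$. The corresponding $Z_i$ are as in (i). Apply (i) with $x=\log\{2j(j+1)/\alpha\}$. ∎

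*Justification of Remark 2.1.* Draw frames and signs independently of the data and across groups, using the same frames for all sign vectors in a group. The p-values remain valid and conditionally independent.

Let tildes denote the incomplete statistics, and put $\mathcal E=\sum_A\operatorname{ave}_{\mathbf j}|\tilde U_A-U_A|^{r/|A|}$. Then $\tilde M\le2^r(M+\mathcal E)$ and $M\le2^r(\tilde M+\mathcal E)$. For any fixed data, Hoeffding's inequality shows that $\mathcal E$ has mean at most $CN_0^{-r/2}$. So, given the data, $\mathcal E(Z)+\operatorname{ave}_\epsilon\mathcal E(\epsilon Z)\le CN_0^{-r/2}$ with probability at least $1/2$. Hence (S.3) persists, with new constants, when $N_0\rho$ is large.

Finally, the Monte Carlo p-value is at most $2(\tilde\pi+1/N_0)$ with conditional probability at least $1/2$. The rest of the proof is unchanged. A group requires $O(N_0^r)$ values of $B$ and $O(N_0^r)$ operations per sign vector.

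### S.1.3 Proofs of Theorem 3.3 and Corollary 3.1

For a full frame, $u_F=\operatorname{ave}_{\omega\in\{\pm1\}^r}\omega_Fu(\omega)$, so $|u_F|\le\max_\omega|u(\omega)|$. By symmetry of the $D_i$, each pair $(|u(\omega)|,|u_\emptyset|)$ has the law of $(|w(\delta)|,|w(0)|)$. Therefore
$$\mathbb P\big(|w(\delta)|>2|w(0)|\big)\ge2^{-r}\,\mathbb P\Big(\max_{F\ne\emptyset}|u_F|>2|u_\emptyset|\Big).\tag{S.4}$$

(i) With probability at least $\eta$, both $|B(D_1,\dots,D_r)|\le t$ and $|B(D_1+\delta_0,\dots,D_r+\delta_0)|>2t$. By Lemma S.5 this holds for every entry of the array with probability at least $\eta^{(2r)^r}$. So $\delta_0$ is $q$-visible.

(ii) Lemma S.5 gives $\mathbb P(|u_\emptyset|\le\sigma)\ge\eta^{(2r)^r}$. By (S.4) with $F=[r]$, the shift $\delta/h$ is $q$-visible whenever $h^{-r}|B(\delta,\dots,\delta)|>2\sigma$. ∎

We now prove the corollary. Case (a) is part (ii) with $\eta=1/2$.

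In case (b), write $P$ as a mixture in which $Q$ has weight $\beta$. With probability $\beta^{2r}$, all $2r$ observations come from $Q$. Conditionally on this, $\mathbb EL_r(D_1,\dots,D_r)^2=2^r\|\Sigma\|_r^r$. By Chebyshev's inequality, part (ii) applies with $\sigma^2=2^{r+1}\|\Sigma\|_r^r$ and $\eta=\beta^{2r}/2$.

Case (c) follows from (b) with $\beta=1/2$ and $Q$ the law of $X$ given $R\ge m_R$. Its covariance is $\Sigma$ times a positive number that is at most $m_R^{-2}$.

In case (d), $D_1'D_2=\sum_kW_k$ with independent symmetric $W_k$. Each $|W_k|$ is stochastically dominated by a constant times a product of two independent Pareto variables. Hence $\mathbb P(|W_k|>x)\le C_ax^{-a}\log(ex)$ for $x\ge1$. For $\sigma\geq1$, truncation gives
$$\mathbb P(|D_1'D_2|>\sigma)\le\sum_k\mathbb E\{1\wedge(W_k/\sigma)^2\}\le C_a\,p\,\sigma^{-a}\log(e\sigma).$$
This is below $1/2$ when $\sigma$ is a large multiple of $\{p\log(ep)\}^{1/a}$, so (a) applies. ∎

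For the remark on Cauchy coordinates, note that $\mathbb P(\|D_1\|_\infty\le cp)\le1/8$ for a small absolute $c$. If $Q\le2P$, this event has probability at most $1/2$ under $Q\otimes Q$. So $\operatorname{tr}\Sigma\ge c^2p^2/4$, and $\|\Sigma\|_F\ge\operatorname{tr}\Sigma/\sqrt p$ gives the claim.

### S.1.4 Proof of Theorem 3.4

Constants here depend only on $K$. By the definition of $\rho$, it suffices to treat a shift with $\theta:=\|\delta^\perp\|^2=C_1\|\Sigma\|_F$ for a large $C_1$, and to show that it is $q$-visible for one of the forms.

Take $n_0=4(K+1)^2(K+2)$ vectors $D_i$ and divide them into $K+2$ classes of equal size. Let $\sigma=C\|\Sigma\|_F$. By Chebyshev's inequality under $Q$, with probability at least $\beta^{2n_0}/2$,
$$|(D_i^{\perp})'D_j^\perp|\le\sigma\quad(i\ne j),\qquad|(D_i^\perp)'\delta^\perp|\le\sqrt{\sigma\theta}\quad(\text{all } i).\tag{S.5}$$
We work on this event.

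For a class $g$, let $H$ be the matrix $(D_i'D_j)$ with $i$ in the class and $j$ outside it. Let $\tilde H$ be the matrix obtained by adding $\delta$ to both lists of vectors. Let $d_k$ and $\tilde d_k$ be their largest absolute $k\times k$ minors, with $d_0=1$. Put $b=2(4K+4)^{K+1}$.

*Claim: $\tilde d_k>b\,d_k$ for some class and some $k\in[K+1]$.*

Suppose not, and fix a class. The matrix $H$ is entrywise within $\sigma$ of a matrix of rank at most $K$. So every square submatrix of order $K+1$ has least singular value at most $(K+1)\sigma$. If it is invertible, its inverse has an entry of size at least $1/\{(K+1)^2\sigma\}$. The cofactor formula then gives $d_{K+1}\le(K+1)^2\sigma d_K$.

Let $k\in\{0,\dots,K\}$ be the first index with $d_{k+1}\le(K+1)^2\sigma d_k$. Then $d_k>0$. We pivot on a $k\times k$ submatrix of $H$ that attains $d_k$, as in the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). Choose
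$$z_g=\delta-\sum_ic_iD_i,$$
with the sum over the pivot rows, so that $z_g$ is orthogonal to the vectors of the pivot columns. By Cramer's rule, $|c_i|\le\tilde d_k/d_k\le b$.

If $y$ is $\delta$ or any other $D_j$ outside the class, then $|z_g'y|\,d_k$ is an absolute minor of $\tilde H$ of order $k+1$. Hence $|z_g'y|\le b\,d_{k+1}/d_k\le C\sigma$. It follows that $|z_g'z_f|\le C\sigma$ for distinct classes $g$ and $f$. On the other hand, (S.5) gives
$$(z_g^\perp)'z_f^\perp\ge\theta-2Kb\sqrt{\sigma\theta}-K^2b^2\sigma .$$
For large $C_1$, the projections of $z_1,\dots,z_{K+2}$ onto $V$ therefore have pairwise negative inner products. A space of dimension at most $K$ contains at most $K+1$ such vectors. This proves the claim.

Take the class and $k$ from the claim. A minor attaining $\tilde d_k$ must involve $\delta$. Build a full frame for $G_k$ whose first $k$ rows lie in the class and whose last $k$ rows lie outside it, placing the noise vectors of this minor in distinct rows. The classes are large enough for this. Then $|u_\emptyset|\le d_k$. For the set $F$ of slots occupied by $\delta$, one of the $(4k)^{2k}$ entries of $u_F$ has size $\tilde d_k$. Hence
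$$|u_F|\ge(4k)^{-k}\tilde d_k>2|u_\emptyset|.$$

There are at most $C$ choices of $k$ and of the frame, and all frames for a given $k$ have the same law. The union bound and (S.4) show that $\delta$ is $q$-visible for some $G_k$, with $q=c\beta^{2n_0}$. The power statement follows from Theorem 3.2. ∎

### S.1.5 Proof of Theorem 3.5

In (i) and (iii), set the location of the longer segment to zero.

(i) We use the standard random-sign prior (Ingster and Suslina, 2003). Reveal the $R_i$, and let $W$ be the sum of $R_i^2$ over the shorter segment. A sufficient statistic is then $N(\delta,\Sigma/W)$.

Put $\tau=1/(2\ell\,\mathbb ER^2)$. In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_k$, give $\delta$ independent coordinates $\pm\lambda_k(\tau/\|\Sigma\|_F)^{1/2}$. Then $\|\delta\|^2=\tau\|\Sigma\|_F$. The conditional $\chi^2$ divergence from the null is
$$\prod_k\cosh(W\tau\lambda_k/\|\Sigma\|_F)-1\le e^{W^2\tau^2/2}-1 .$$
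So the conditional total variation distance is at most $W\tau$; this is trivial if $W\tau>1$. Its mean is at most $1/2$.

(ii) Fix $n$ and let $p\to\infty$. Since $\|S(x+\delta)-S(x)\|\le2\|\delta\|/\|x\|$, the shift changes each spatial sign by $o_p(1)$. If $\zeta_i\ne\zeta_j$, then $S(X_i-X_j)=(\zeta_i-\zeta_j)e_1+o_p(1)$. Otherwise it is uniform on the sphere. So, for four distinct indices, with or without the shift,
$$S(Y_i-Y_j)'S(Y_{i'}-Y_{j'})\to_p(\zeta_i-\zeta_j)(\zeta_{i'}-\zeta_{j'}).$$

Let $E_n$ be the event that $\zeta$ takes each of its two values at least twice on both $[3,\lfloor n/2\rfloor]$ and $[\lfloor n/2\rfloor+1,n-2]$. Then $\mathbb P(E_n)\to1$. The limit of $D^{(s)}(2;1,k)$ is
$$2\sum_{j\ne j'\in[3,k]}(\zeta_1-\zeta_j)(\zeta_2-\zeta_{j'}).$$
Its nonzero terms have a common sign, and on $E_n$ there is such a term if $k\ge\lfloor n/2\rfloor$. For smaller $k$, the same holds for $D^{(s)}(n-2;k+1,n)$. On $E_n$ every denominator thus has a positive limit, and $T_n^{(s)}(Y)$ and $T_n^{(s)}(X)$ have the same limit.

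(iii) Let $f_j$ be the density, with respect to the null, of the absolutely continuous part of the law under $\delta=he_j$. Under the null the $f_j$ are i.i.d., with mean
$$\mathbb P(X_{1,1}\le1-h)^\ell\ge1-C_m\ell h^{m+1}.$$
The risk of any test is at least $\mathbb E_0(1\wedge p^{-1}\sum_jf_j)$. By the law of large numbers, this tends to $\mathbb E_0f_1$. ∎

### S.1.6 Proof of Theorem 4.1

There are at most $n/N$ windows at scale $N$, and $\Pi$ is valid on a window without a change. The probability that some such window is significant is at most $\alpha\sum_NN/n\le2\alpha/3$, where the sum is over powers of two up to $n/3$. Outside this event, (i) holds.

Let $C_0\ge2$ be the constant in Theorem 3.2(i), and let $k_j$ satisfy the condition in (ii). Let $N_j$ be the smallest power of two with
$$N\rho_j\ge C_0\log\{n^2/(\alpha N^2)\}.$$
Since $n/\ell_j\ge2$ and $\rho_j\le1$, for large $C$ a power of two in $(\ell_j/10,\ell_j/5]$ qualifies. So $N_j\le\ell_j/5$ and $N_j\rho_j\ge2$. The number $N_j/2\ge1/\rho_j$ does not qualify, which gives
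$$N_j\le4C_0\rho_j^{-1}\log(n\rho_j/\alpha).$$

Take the window $J_j$ at scale $N_j$ with $a+N_j\le k_j<a+2N_j$. Its differences are as in Theorem 3.2(i), so it is significant except with probability $\alpha(N_j/n)^2$. These probabilities sum to at most $\alpha\sum_j\ell_j/(5n)\le\alpha/5$.

Outside both exceptional events, $J_j$ meets a kept window of no greater length, possibly itself. That window lies in $(k_j-5N_j,k_j+5N_j)$ and contains a change point by (i). The only change point in this range is $k_j$. ∎

## S.2 Auxiliary Lemmas

**Lemma S.1.** For all $z_1,\dots,z_N$ with $N\ge2r^2$, $\ \mathbb E_\epsilon M(\epsilon z)\le CN^{-r/2}$.

*Proof.* Let $s=|A|$. Permuting indices within the rows of a frame permutes the entries of its tile. So in the definition of $U_A(\mathbf j)$ we may replace $\bar u$ by the first entry of $u$, whose size is at most $(2s)^{s/2}|u|$. Sign changes do not affect $|u|$. For the data $\epsilon z$ this gives
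$$|U_A(\mathbf j)|=\Big|\operatorname*{ave}_{\mathbf i}c(\mathbf i)\prod_{l\in A}\epsilon_{i_l}\Big|,\qquad|c(\mathbf i)|\le(2s)^{s/2},$$
where $\mathbf i$ runs over the possible first columns and $c(\mathbf i)$ does not depend on $\epsilon$. There are at least $(N/2)^s$ such columns, and each monomial occurs $s!$ times. So $\mathbb E_\epsilon U_A(\mathbf j)^2\le CN^{-s}$. Hypercontractivity gives $\mathbb E_\epsilon|U_A(\mathbf j)|^{r/s}\le CN^{-r/2}$. ∎

**Lemma S.2.** Let $|A|=s$, let $u(y)$ be as in (S.1) with $u_A=\theta\mathbf 1$, and let $\lambda$ be as in (S.2). Then
$$\operatorname{sgn}(\theta)\operatorname*{ave}_{\omega\in\{\pm1\}^A}\omega_A\psi(u(\omega))\ \ge\ \tfrac1{200}\big[|\theta|:|u_\emptyset|\big]\,1\{\psi(u_\emptyset)^2\le\tfrac34\}-C\lambda^s .$$

*Proof.* Put $\lambda_0=2^{-s-2}$. As $|\psi|\le1$, the claim is trivial if $\lambda\ge\lambda_0$ or $\theta=0$. Assume neither, so that $|u_F|\le\lambda^{|F|}|u_\emptyset|$ for $\emptyset\ne F\subsetneq A$. If $u_\emptyset=0$, all these $u_F$ vanish and the left side equals 1. Otherwise rescale so that $|u_\emptyset|=1$.

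Let $z(\omega)=u(\omega)-\omega_A\theta\mathbf 1$. Then $|z(\omega)-u_\emptyset|\le2^s\lambda\le1/4$. The average in the lemma is $\Delta_0+\Delta_1$, where
$$\Delta_0=\operatorname*{ave}_\omega\omega_A\psi(z(\omega)),\qquad\Delta_1=\operatorname*{ave}_\omega\omega_A\{\psi(z(\omega)+\omega_A\theta\mathbf 1)-\psi(z(\omega))\}.$$

If $\lambda=0$, then $\Delta_0=0$. If $\lambda>0$, define
$$f(y)=\psi\Big(u_\emptyset+\sum_{\emptyset\ne F\subsetneq A}y_F\,\lambda^{-|F|}u_F\Big).$$
The coefficient arrays have norm at most 1. On $[-\lambda_0,\lambda_0]^A$ the argument of $\psi$ has norm in $[3/4,5/4]$, where $\psi$ is smooth. The dimension $(2s)^s$ depends only on $s$, so the mixed derivative $\partial_Af$ is bounded on this cube by a constant depending only on $s$. Therefore
$$|\Delta_0|=2^{-s}\Big|\int_{[-\lambda,\lambda]^A}\partial_Af\Big|\le C\lambda^s .$$

For any array $z$, put $z^\circ=z-\bar z\mathbf 1$. The function
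$$x\mapsto\psi(z+x\mathbf 1)=\frac{\bar z+x}{\{(\bar z+x)^2+|z^\circ|^2\}^{1/2}}$$
is nondecreasing, so $\operatorname{sgn}(\theta)\Delta_1\ge0$. If $\psi(u_\emptyset)^2\le3/4$, then $|u_\emptyset^\circ|\ge1/2$, and so $|z(\omega)^\circ|\ge1/4$. For $z=z(\omega)$ and $|x|\le1$, the derivative is then
$$\frac{|z^\circ|^2}{|z+x\mathbf 1|^3}\ge\frac1{16}\Big(\frac49\Big)^3>\frac1{200}.$$
In this case $\operatorname{sgn}(\theta)\Delta_1\ge(1\wedge|\theta|)/200$. ∎

The next lemma is the reason that the width of a frame is proportional to its number of rows. A wider frame turns a first moment into a higher moment.

**Lemma S.3.** Let $1\le t=|F|<s\le r$ and $N\geq 2r^2$. Fix $v$, the signs, and a face $\mathbf j$ for $F$. For an $F\times[2s]$ array $I'$ of distinct indices outside $\mathbf j$, let $b(I')$ be the array indexed by $[2s]^F$ that is formed like $u_\emptyset$, but from $I'$. Then
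$$\operatorname*{ave}_{I'}\big[|\theta_F(\mathbf j)|:|b(I')|\big]^{s/t}\le C\gamma_F(\mathbf j)^{s/t}.$$

*Proof.* Let $J$ range over the $2s$ cyclic runs of $2t$ consecutive columns. The restriction $I'_J$ is a frame for $F$. Let $f_J$ be the value of $[|\theta_F(\mathbf j)|:|u_\emptyset|]$ on that frame. Its array $u_\emptyset$ is a subarray of $b(I')$, so $|b(I')|^2\ge(t/s)^t|u_\emptyset|^2$. Hence
$$\big[|\theta_F(\mathbf j)|:|b(I')|\big]^{s/t}\le C\prod_Jf_J^{1/(2t)}.$$

Now draw the $d=2st$ entries of $I'$ independently and uniformly from the indices outside $\mathbf j$. Set $f_J=0$ if $I'_J$ has a repeated entry, so that $\mathbb Ef_J\le\gamma_F(\mathbf j)$. At least $d$ indices are available, so all entries are distinct with probability at least $d!/d^d$. Each column belongs to exactly $2t$ runs. By Finner's inequality, the average in the lemma is at most $C(d^d/d!)\gamma_F(\mathbf j)^{s/t}$. ∎

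**Lemma S.4.** For all fixed $\delta,v_1,\dots,v_N$ with $N\ge2r^2$,
$$\operatorname*{ave}_{I\text{ full}}\Lambda_I^r\le C\,\mathbb E_\epsilon M(Z),$$
where $C$ depends only on $r$.

*Proof.* Fix $A$ with $|A|=s$ and a face $\mathbf j$. Let $\mathbb E_{\mathbf j}$ denote expectation over the signs outside $\mathbf j$.

*Step 1: the signal is bounded by the mean of the statistic plus a bias.* Reversing the signs in the rows with $\omega_l=-1$ turns $u(\omega)$ into $\omega_Au_{I,\mathbf j}$. As $\psi$ is odd,
$$\mathbb E_{\mathbf j}\psi(u_{I,\mathbf j})=\mathbb E_{\mathbf j}\operatorname*{ave}_\omega\omega_A\psi(u(\omega)).$$
The entries of $u_\emptyset$ are multiples of distinct monomials in the signs of the frame, and $|u_\emptyset|$ does not depend on those signs. So $\mathbb E_{\mathbf j}\psi(u_\emptyset)^2\le(2s)^{-s}\le1/2$. By Markov's inequality, $\psi(u_\emptyset)^2\le3/4$ with probability at least $1/3$. Take expectations in Lemma S.2 and average over $I$. Since $\theta_A(\mathbf j)$ does not depend on $I$,
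$$\gamma_A(\mathbf j)\le600\,|\mathbb E_{\mathbf j}U_A(\mathbf j)|+C\operatorname*{ave}_I\lambda^s .\tag{S.6}$$

*Step 2: the bias is bounded by signals of lower degree.* Let $s\ge2$. For $\emptyset\ne F\subsetneq A$ and $\omega\in\{\pm1\}^{A\setminus F}$, put
$$a_{F,\omega}=\sum_{H\subset A\setminus F}\omega_Hu_{F\cup H},\qquad b_{F,\omega}=\sum_{H\subset A\setminus F}\omega_Hu_H,\qquad\kappa=\max_{F,\omega}\big[|a_{F,\omega}|:|b_{F,\omega}|\big]^{1/|F|}.$$
Both arrays have $D_i+\omega_l\delta$ in the slots $l\in A\setminus F$. In the slots $F$, the first has $\delta$ and the second has noise.

We claim that $\lambda\le2^{s+1}\kappa$. We may assume $\kappa<2^{-s-1}$. Let $L=\max_{\emptyset\ne F\subsetneq A}|u_F|$. Since $u_F=\operatorname{ave}_\omega a_{F,\omega}$,
$$|u_F|\le\kappa^{|F|}\max_\omega|b_{F,\omega}|\le\kappa^{|F|}(|u_\emptyset|+2^sL).$$
Thus $L\le\kappa|u_\emptyset|+L/2$, which gives $2^sL\le|u_\emptyset|$. Hence $|u_F|\le(2\kappa)^{|F|}|u_\emptyset|$, and the claim follows.

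By reversing signs again, the law of $(|a_{F,\omega}|,|b_{F,\omega}|)$ does not depend on $\omega$. Take $\omega=(1,\dots,1)$, so that the slots in $A\setminus F$ contain the observed $Z_i$.

Choosing one position in each of these rows extends $\mathbf j$ to a face $\mathbf j'$ for $F$. The corresponding slice of $a_{F,\omega}$ is constant and equal to $\theta_F(\mathbf j')$. The corresponding slice of $b_{F,\omega}$ is the array $b(I')$ of Lemma S.3 for the face $\mathbf j'$, where $I'$ consists of the rows $F$ of $I$. A ratio of root mean squares is at most the largest ratio over slices. So
$$\big[|a_{F,\omega}|:|b_{F,\omega}|\big]^{s/|F|}\le\sum_{\text{positions}}\big[|\theta_F(\mathbf j')|:|b(I')|\big]^{s/|F|}.$$

The sum has at most $(2s)^s$ terms. For fixed positions and uniform $I$, the face $\mathbf j'$ is uniform among the extensions of $\mathbf j$, and $I'$ is uniform given $\mathbf j'$. Since $\lambda$ does not depend on the signs in the frame, the claim and Lemma S.3 give
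$$\operatorname*{ave}_I\lambda^s\le C\sum_{\emptyset\ne F\subsetneq A}\mathbb E_{\mathbf j}\operatorname*{ave}_{\mathbf j'\text{ extending }\mathbf j}\gamma_F(\mathbf j')^{s/|F|}.\tag{S.7}$$
For $s=1$ both sides vanish.

*Step 3: induction on the degree.* Let $\Gamma_A=\mathbb E_\epsilon\operatorname{ave}_{\mathbf j}\gamma_A(\mathbf j)^{r/|A|}$. Insert (S.7) in (S.6), raise to the power $r/s\ge1$, and average over $\mathbf j$ and its signs. Jensen's inequality gives
$$\Gamma_A\le C\,\mathbb E_\epsilon\operatorname*{ave}_{\mathbf j}|U_A(\mathbf j)|^{r/|A|}+C\sum_{\emptyset\ne F\subsetneq A}\Gamma_F .$$
By induction on $|A|$, $\Gamma_A\le C\,\mathbb E_\epsilon M$ for every $A$. Finally, (S.7) with $A=[r]$ yields
$$\operatorname*{ave}_I\Lambda_I^r\le\Gamma_{[r]}+\operatorname*{ave}_I\lambda^r\le C\sum_{F\neq\emptyset}\Gamma_F\le C\,\mathbb E_\epsilon M.\qquad∎$$

The last lemma is the standard convexity bound for complete multipartite hypergraphs (cf. Erdős, 1964).

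**Lemma S.5.** If $\mathbb P((D_1,\dots,D_r)\in\mathcal G)\ge\eta$, then
$$\mathbb P\big((D_{1,a_1},\dots,D_{r,a_r})\in\mathcal G\text{ for all }a\in[m]^r\big)\ge\eta^{m^r}.$$

*Proof.* Enlarge the rows one at a time from one entry to $m$ entries. Given the other rows, the $m$ requirements indexed by the row being enlarged are independent and equally likely. By Jensen's inequality, the new probability is at least the $m$th power of the old one. ∎
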